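# The Packing Number Determines the Worst-Case Record Accuracy of Distribution-Invariant Differential Privacy

Claude

*Autonomous unpublished manuscript*

### Abstract

A distribution-invariant mechanism replaces each record by a differentially private record with the same distribution. We determine how close the two records can be. Let the records lie in a compact metric space, and let $\alpha$, assumed finite, be the largest number of points at mutual distance greater than $t$. For a known distribution, the smallest probability of moving a record by more than $t$ under $\varepsilon$-differential privacy is, in the worst case over distributions, exactly
$$\frac{4(\alpha-1)}{\big(\sqrt{\alpha}+\sqrt{\alpha+2e^{\varepsilon}-2}\,\big)^{2}}.$$
For $p$ categorical attributes under the Hamming distance, the worst-case budget needed to make this probability a small constant is therefore the logarithm of the size of the largest error-correcting code, up to an additive constant. Without invariance, the Gilbert–Varshamov bound takes the place of the largest code. So at a fixed relative tolerance, invariance costs $o(p)$ extra budget precisely when that bound is asymptotically tight, which fails for some alphabets. For an unknown distribution and a public hold-out sample of size $m\ge\alpha-1$, each released record can still follow the distribution exactly, with error probability $O(\alpha e^{-\varepsilon}+(\alpha/m)\log(2+m/\alpha))$. This is optimal up to the logarithm. The mechanisms are not claimed to be computationally efficient in high dimensions.

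Key words: Distribution preservation, local differential privacy, minimax lower bound, error-correcting codes, hold-out sample.

## 1. INTRODUCTION

Agencies that publish microdata want the released records to be private, to be distributed like the originals, and to remain informative about the individuals they stand for. Differential privacy (Dwork et al., 2006) formalizes the first requirement. The distribution-invariant privatization (DIP) method of Bi and Shen (2021) meets the first two. When the data distribution $F$ is known, it releases a sample from $F$ at any privacy factor $\varepsilon$. When $F$ is unknown, it substitutes an estimate from a hold-out sample.

The third requirement is the reason to prefer such a method to simulation. Fresh draws from a known $F$ are already invariant and perfectly private. Bi and Shen point out that DIP also keeps each record's identifier, which permits data integration and personalization. An identifier is useful only if the released record resembles the original, and their theorems do not measure this resemblance. It is here that a trade-off with privacy remains.

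Earlier work comes from three directions.

- **Invariant perturbation of categories.** This goes back to invariant post-randomization (Gouweleeuw et al., 1998; Nayak and Adeshiyan, 2014). The closest result is that of Zamanlooy et al. (2025), who find the locally private invariant matrix with the largest minimum diagonal entry. Their alphabet has no geometry.
- **Privacy under distortion, without invariance.** Kalantari et al. (2018) treat Hamming distortion. Liao et al. (2018) show that maximal leakage under a hard distortion constraint is governed by a fractional covering number.
- **Distribution-preserving compression.** Saldi et al. (2015), Blau and Michaeli (2019), and Theis and Agustsson (2021) study quantizers whose output has the source distribution, and show the usefulness of a random codebook.

The difficulty is a factor of two in the radius. A private mechanism can be made invariant by drawing from the posterior given its output, but the triangle inequality then doubles the guaranteed distance. The usual packing lower bound (Hardt and Talwar, 2010) likewise needs points separated by twice the tolerance. For records with $p$ attributes, this factor changes the privacy budget by an amount of order $p$.

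This article removes the gap. For known distributions on any compact metric space with a finite packing number, we give the worst-case error of the best invariant mechanism in closed form, for every $\varepsilon>0$ (Theorem 1). It depends on the space only through that number. For categorical records, finding the optimal worst-case budget is thus equivalent to finding the largest code of a given minimum distance (Corollary 2). For unknown distributions, the same number determines, up to a logarithm, the public hold-out size needed for exact invariance of each record (Theorem 2). To our knowledge, the formula, the equivalence with codes, and the underlying quantization result (Lemma 2) are new.

## 2. RESULTS

### 2.1 Overview of the Proposed Method

Fix a tolerance $t$, and say that a mechanism *misses* when it moves a record by more than $t$. Let $\alpha$ be the largest size of a set whose points are at mutual distance greater than $t$.

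The lower bound puts $F$ on such a set. Invariance confines the output to the same set, so every change is a miss. The problem becomes invariant randomized response on $\alpha$ categories, whose worst case we compute.

The main work is to show that no other distribution is harder. The matching mechanism has three steps. First, it draws a codebook of $\alpha$ points without looking at the data. Second, it assigns the record to a codeword within distance $t$. Third, it perturbs the index of that codeword by invariant randomized response. The law of the codebook is chosen so that the assigned codeword has distribution exactly $F$. Such a law exists for every $F$, although in general no single codebook works.

When $F$ is unknown, we insert the record at a random position among the hold-out records. We then release another member of this list, chosen by a doubly stochastic matrix. Double stochasticity gives exact invariance. Privacy comes from upper and lower bounds on the matrix that are computed without the inserted record.

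### 2.2 Benchmark Comparisons

All figures below are evaluations of formulas, with $F$ known. Logarithms are natural, and $h(x)=-x\log x-(1-x)\log(1-x)$.

#### 2.2.1 A single attribute

DIP changes a fair bit with probability $(1-e^{-\varepsilon/2})/\varepsilon$ (Proposition 2). By Theorem 1, every distribution on two points admits an invariant mechanism that changes the bit with probability at most $2/(1+e^{\varepsilon/2})^2$. At $\varepsilon=5$, these values are $0.184$ and $0.012$.

Continuous data are covered too. On $[0,1]^p$ with the maximum norm and $0<t<1$, Theorem 1 applies with $\alpha=\lceil1/t\rceil^p$.

#### 2.2.2 Binary records

Let a record have $p$ binary attributes, of which a fraction $\rho<1/2$ may be changed. By Corollary 2, the optimal worst-case budget per attribute is the asymptotic rate $R_2(\rho)$ of binary codes. The bounds of Gilbert (1952) and McEliece et al. (1977) give
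$$\log2-h(\rho)\le R_2(\rho)\le h\Big(\tfrac12-\sqrt{\rho(1-\rho)}\Big).$$

Table 1 compares these values with DIP. The optimal budget for the *hardest* distribution is less than a tenth of what DIP needs for the *uniform* distribution, at each tolerance shown. Replacing DIP's univariate step while privatizing the attributes independently recovers only part of this gap.

Any better upper bound on codes, such as the recent one of Alrabiah and Guruswami (2026), discussed by Barg (2026), lowers the guaranteed budget. Conversely, a better guarantee for invariant mechanisms would be a new upper bound on codes.

#### 2.2.3 The cost of invariance

For attributes with $q$ categories and $\rho<1-1/q$, the optimal budget per attribute without invariance is the Gilbert–Varshamov rate
$$R_q^{\rm GV}(\rho)=\log q-h(\rho)-\rho\log(q-1).$$
Let $q\ge49$ be the square of a prime power. Tsfasman et al. (1982) proved that $R_q(\rho)\ge\{1-\rho-(\sqrt q-1)^{-1}\}\log q$, which exceeds $R_q^{\rm GV}(\rho)$ on a nonempty interval of $\rho$. On that interval, invariance costs an extra budget proportional to $p$, for infinitely many $p$. The distributions responsible are supported on algebraic-geometry codes.

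For $q=2$ and $\rho<0.499$, Jiang and Vardy (2004) showed that some codes exceed the Gilbert–Varshamov bound by a factor of order $p$. The extra budget is therefore at least $\log p-O(1)$. Whether it is $o(p)$ is the question of whether $R_2=R_2^{\rm GV}$, which to our knowledge is open.

## 3. DISCUSSION

Invariance can be had at every privacy level, but closeness to the original record cannot. Theorem 1 gives the exact worst-case exchange between privacy and closeness, and so marks how far DIP can be improved in this respect. For categorical records it also shows what invariance changes: a covering problem with an elementary answer becomes the packing problem of coding theory.

The results have three limits. First, they concern the worst case over distributions and one tolerance at a time, and particular distributions can be much easier. Second, the constructions are existence results. For a finite support the best mechanism solves a linear program, but that program can have size exponential in $p$, whereas DIP is fast. Third, for unknown distributions our two bounds differ by a logarithmic factor, which we have not been able to remove.

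## 4. METHODS

### 4.1 Differential Privacy

Throughout, $(\mathcal X,d)$ is a compact metric space, $t\ge0$, and $\varepsilon>0$. We write $\lambda=e^\varepsilon$ and $\theta=\lambda-1$. A set is *separated* if its distinct points are at distance greater than $t$. The *packing number* $\alpha$ is the largest size of a separated set. We assume it is finite, as it always is when $t>0$ or $\mathcal X$ is finite. If $\alpha=1$ no mechanism ever misses, so the theorems assume $\alpha\ge2$.

A mechanism $\mathfrak m$ is a Markov kernel that maps $(Z_1,\dots,Z_n)\in\mathcal X^n$ to $(\tilde Z_1,\dots,\tilde Z_n)\in\mathcal X^n$.

**Definition 1** (Dwork et al., 2006). A mechanism is *$\varepsilon$-differentially private* if $\mathfrak m(B\mid\mathbf z)\le\lambda\,\mathfrak m(B\mid\mathbf z')$ for all Borel sets $B$ and all $\mathbf z,\mathbf z'$ that differ in one record.

**Definition 2.** Let $Z_1,\dots,Z_n$ be independent with law $F$. A mechanism is *$F$-invariant* if every $\tilde Z_i$ has law $F$. Its *miss rate* is $n^{-1}\sum_iP\{d(Z_i,\tilde Z_i)>t\}$. We write $\mathcal E(F)$ for the infimum of the miss rate over $F$-invariant, $\varepsilon$-differentially private mechanisms.

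### 4.2 Implications of Differential Privacy

Call a kernel $K$ from $\mathcal X$ to $\mathcal X$ *$\varepsilon$-private* if $K(B\mid z)\le\lambda K(B\mid z')$ for all $B,z,z'$. The first lemma is routine. It says that access to the whole table does not reduce the miss rate.

**Lemma 1.** *For every $F$ and every $\varepsilon$-differentially private mechanism, some $\varepsilon$-private kernel has the same miss rate, and is $F$-invariant if the mechanism is. Conversely, applying an $\varepsilon$-private kernel independently to each record is $\varepsilon$-differentially private.*

We next record two baselines. In the Hamming space $\{1,\dots,q\}^p$, let $v$ be the number of points in a ball of radius $t$, and put $\gamma=q^p/v$. The Gilbert–Varshamov bound is the inequality $\alpha\ge\gamma$. The first baseline uses a standard two-level kernel of the kind studied by Kairouz et al. (2016).

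**Proposition 1.** *In the Hamming space, without the invariance requirement, the optimal miss rate in the worst case over $F$ is $(\gamma-1)/(\lambda+\gamma-1)$. The uniform distribution attains it.*

**Proposition 2.** *Let $F$ be uniform on $\{0,1\}^p$, and put $\varepsilon_0=\varepsilon/p$.*

*(i) DIP with known $F$ changes the attributes independently, each with probability $(1-e^{-\varepsilon_0/2})/\varepsilon_0$.*

*(ii) Passing the attributes through independent binary kernels whose privacy factors sum to $\varepsilon$ changes an expected fraction of at least $1/(1+e^{\varepsilon_0})$ of them.*

*In either case, if the expected fraction changed exceeds $\rho$ by a fixed margin, the miss rate at $t=\lfloor\rho p\rfloor$ tends to one as $p\to\infty$.*

### 4.3 Theoretical Justification

In this subsection $F$ is known. The key step involves no privacy. It produces a random quantizer with $\alpha$ levels that never misses and preserves $F$.

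**Lemma 2.** *Let $\alpha\ge1$ and $Z\sim F$. There are a random element $\omega$ independent of $Z$, points $y_1(\omega),\dots,y_\alpha(\omega)$, and a random index $J\in\{1,\dots,\alpha\}$ such that*
$$d(Z,y_J)\le t\ \text{ almost surely},\qquad y_J\sim F.$$

The proof combines a separation argument with the greedy selection behind Gilbert's bound, carried out in the order of the separating function.

Next we solve the problem for categories. A $k\times k$ stochastic matrix $L$ is *admissible* for a probability vector $\pi$ if $\pi L=\pi$ and $L_{ij}\le\lambda L_{i'j}$ for all $i,i',j$. Its *error* is $1-\sum_j\pi_jL_{jj}$. For $k\ge2$, define
$$f_k=\frac{2}{k+\sqrt{k^2+2k\theta}},\qquad \Psi(k,\varepsilon)=k(k-1)f_k^2=\frac{4(k-1)}{(\sqrt k+\sqrt{k+2\theta})^2}.$$

**Lemma 3.** *(i) For every $\pi$, the matrix $L^\pi$ in (1) of the Appendix is admissible and has error at most $\Psi(k,\varepsilon)$.*

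*(ii) For $\pi=(f_k,\dots,f_k,1-(k-1)f_k)$, every admissible matrix has error at least $\Psi(k,\varepsilon)$.*

Algorithm 1 joins the two lemmas.

> **Algorithm 1: Privatization by a random codebook**
>
> **Input:** a record $z$, the distribution $F$, the tolerance $t$, and the privacy factor $\varepsilon$.
>
> 1. Draw $\omega$ as in Lemma 2, and put $\pi_j=P(J=j\mid\omega)$.
> 2. Draw $J$ from its conditional law given $\omega$ and $Z=z$.
> 3. Draw $\tilde J$ from row $J$ of $L^\pi$.
>
> **Output:** $y_{\tilde J}(\omega)$.

**Theorem 1.** *For every compact metric space with $2\le\alpha<\infty$, every $n\ge1$, and every $\varepsilon>0$,*
$$\max_F\ \mathcal E(F)=\Psi(\alpha,\varepsilon).$$
*For each $F$, independent runs of Algorithm 1 are $\varepsilon$-differentially private, release an i.i.d. sample from $F$, and have miss rate at most $\Psi(\alpha,\varepsilon)$. The maximum is attained by a distribution on a largest separated set that gives mass $f_\alpha$ to all but one of its points.*

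As $\varepsilon\downarrow0$, the output becomes an independent copy of the record, and the formula tends to $1-1/\alpha$. For finite spaces, this limit is the theorem of Motzkin and Straus (1965).

The lower bound also survives approximate invariance. If each output law is within total variation $\zeta$ of $F$, post-processing by a maximal coupling makes the mechanism invariant and changes each output with probability at most $\zeta$. The worst-case miss rate is therefore at least $\Psi(\alpha,\varepsilon)-\zeta$.

**Corollary 1.** *In the setting of Theorem 1, let $0<\eta\le1/4$. The smallest budget $\varepsilon^*$ for which $\mathcal E(F)\le\eta$ for all $F$ satisfies*
$$e^{\varepsilon^*}=1+\frac{2(\alpha-1)}{\eta}-2\sqrt{\frac{\alpha(\alpha-1)}{\eta}},\qquad\Big|\varepsilon^*-\log\frac\alpha\eta\Big|\le1.$$

Let $A_q(p,t+1)$ be the largest size of a $q$-ary code of length $p$ and minimum distance at least $t+1$. Put $R_q(\rho)=\limsup_pp^{-1}\log A_q(p,\lfloor\rho p\rfloor+1)$.

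**Corollary 2.** *Fix $q\ge2$, $0<\rho<1-1/q$, and $0<\eta\le1/4$, and take the Hamming space with $t=\lfloor\rho p\rfloor$. Let $\varepsilon_p^*$ and $\varepsilon_p^0$ be the smallest budgets that allow miss rate $\eta$ for every known $F$, with and without invariance. Then*
$$\varepsilon_p^*=\log A_q(p,t+1)+O(1),\qquad\varepsilon_p^0=\log\gamma+O(1).$$
*Hence $\limsup\varepsilon_p^*/p=R_q(\rho)$ and $\lim\varepsilon_p^0/p=R_q^{\rm GV}(\rho)$. In particular, $\varepsilon_p^*-\varepsilon_p^0=o(p)$ if and only if $R_q(\rho)=R_q^{\rm GV}(\rho)$.*

### 4.4 The Proposed Method with a Hold-Out Sample

Now let $F$ be unknown. The mechanism also receives $m\ge1$ hold-out records, drawn independently from $F$. As in Bi and Shen (2021), privacy is required for the $n$ other records, at every fixed value of the hold-out sample.

Call the mechanism *exactly invariant* if, for every $F$, each $\tilde Z_i$ has law $F$ after averaging over both samples. Released records may depend on one another through the hold-out sample, as they do in DIP. Let $\mathcal E_m$ be the infimum, over exactly invariant private mechanisms, of the worst-case miss rate.

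**Theorem 2.** *Let $2\le\alpha<\infty$ and $N=m+1$. Then*
$$\mathcal E_m\ \ge\ \max\Big\{\Psi(\alpha,\varepsilon),\ \frac{\alpha-1}{e\max(\alpha,N)}\Big\}.$$
*If $N\ge\alpha$, then also*
$$\mathcal E_m\ \le\ 108\,\alpha e^{-\varepsilon}+15\,\frac\alpha N\log\frac{eN}{\alpha}.$$

For $\eta\le1/6$, miss rate $\eta$ is thus attainable with $\varepsilon=\log(\alpha/\eta)+6$ and $m=O((\alpha/\eta)\log(1/\eta))$. It requires $\varepsilon\ge\log(\alpha/\eta)-1$ and $m+1\ge(\alpha-1)/(e\eta)$. Not knowing $F$ costs only a bounded amount of budget, provided the hold-out sample is about as large as the packing number divided by $\eta$. The leave-one-out flow in the proof is in the spirit of the one-inclusion method of Haussler et al. (1994).

The hold-out sample in Theorem 2 should be public data. The next lemma shows that this is unavoidable.

**Lemma 4.** *For every input, each record released by an exactly invariant, $\varepsilon$-differentially private mechanism is almost surely one of the hold-out records.*

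## Tables

| Budget per attribute | $\rho=0.10$ | $\rho=0.25$ | $\rho=0.40$ |
|---|---|---|---|
| DIP, uniform $F$ (necessary) | 9.930 | 3.187 | 0.928 |
| Independent attribute-wise kernels, uniform $F$ (necessary) | 2.197 | 1.099 | 0.405 |
| Algorithm 1, every $F$ (sufficient) | 0.500 | 0.246 | 0.056 |
| Any mechanism, worst $F$ (necessary) | 0.368 | 0.131 | 0.020 |

**Table 1. The optimal invariant mechanism needs a small fraction of DIP's budget.** Entries are limiting values of $\varepsilon/p$, rounded to three decimals, for changing at most a fraction $\rho$ of $p$ binary attributes with probability at least $3/4$. The first two rows come from Proposition 2. The last two come from Corollary 2 and the code bounds in Section 2.2.2.

## Appendix

### Technical details of the proposed method

#### The categorical response matrix

Given a probability vector $\pi$ on $k\ge2$ categories, put $\bar a_j=\pi_j/(1+\theta\pi_j)$. Let $\tau>0$ be the unique solution of
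$$\theta\tau+\sum_j\min(\tau,\bar a_j)=1,$$
and put $a_j=\min(\tau,\bar a_j)$.

Every most likely category has $a_j=\tau$. Indeed, let $\pi_*=\max_j\pi_j$. At the value $\pi_*/(1+\theta\pi_*)$ of $\tau$, the left side of the equation is at least $(\theta\pi_*+1)/(1+\theta\pi_*)=1$. The solution is therefore at most that value.

Define the nonnegative numbers
$$u_i=\theta(\tau-a_i),\qquad v_j=\pi_j-a_j(1+\theta\pi_j),\qquad V=\sum_jv_j .$$
The equation for $\tau$ gives $V=\theta\tau-\theta\sum_j\pi_ja_j=\sum_i\pi_iu_i$.

If $V>0$, put $s_j=v_j/V$. Otherwise, let $s$ be the point mass at the first most likely category. In both cases $s$ is a probability vector, $v_j=Vs_j$, and $s_j>0$ implies $a_j=\tau$. Set
$$L^\pi_{ij}=a_j+\theta a_j\mathbf 1\{i=j\}+u_is_j.\tag{1}$$
This matrix is a Borel function of $\pi$.

### Proofs

#### Proof of Lemma 1

Let $K(\cdot\mid z)$ be the law of $\tilde Z_I$, where $I$ is uniform on $\{1,\dots,n\}$, record $I$ is set to $z$, and the other records are drawn from $F$. Integrating Definition 1 over $I$ and the other records shows that $K$ is $\varepsilon$-private. Under $F$, its input and output have the joint law of $(Z_I,\tilde Z_I)$. This proves the claims on the miss rate and on invariance. For the converse, changing one record changes one factor of a product measure. ∎

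#### Proof of Proposition 1

Give relative weight $\lambda$ to the outputs within distance $t$ of the input, and weight one to the others. The normalizing constant does not depend on the input. The kernel is therefore $\varepsilon$-private, and it misses with probability $(\gamma-1)/(\lambda+\gamma-1)$.

Conversely, let $K$ be $\varepsilon$-private. For every output $y$,
$$\sum_{z:\,d(z,y)>t}K(y\mid z)\ \ge\ \frac{q^p-v}{\lambda}\max_zK(y\mid z)\ \ge\ \frac{\gamma-1}{\lambda}\sum_{z:\,d(z,y)\le t}K(y\mid z).$$
Summing over $y$ shows that, under the uniform distribution, the odds of a miss are at least $(\gamma-1)/\lambda$. Lemma 1 extends this to all mechanisms. ∎

#### Proof of Proposition 2

Every conditional distribution used by DIP is that of a fair bit, so the attributes are treated independently. Continualization and the probability-integral transform turn the bit $0$ into a uniform variable $U$ on $(0,1/2]$. DIP adds Laplace noise $\xi$ of scale $1/\varepsilon_0$. By symmetry, it outputs $1$ exactly when $U+\xi>1/2$. This has probability
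$$2\int_0^{1/2}\tfrac12e^{-\varepsilon_0x}\,dx=\frac{1-e^{-\varepsilon_0/2}}{\varepsilon_0}.$$
The bit $1$ is symmetric, which proves (i).

By Proposition 1 with $\gamma=2$, a binary kernel with privacy factor $x$ changes a fair bit with probability at least $1/(1+e^x)$. This function is convex on $[0,\infty)$, so Jensen's inequality gives (ii). In both cases the changes are independent across attributes, and Chebyshev's inequality gives the last assertion. ∎

#### Proof of Lemma 2

Let $\Omega$ be the set of pairs $\omega=(y,\nu)$ with the following properties. The first component lies in $\mathcal X^\alpha$. The second is a probability measure on $\{1,\dots,\alpha\}\times\mathcal X$ with second marginal $F$. Together they satisfy
$$\int\big(d(z,y_j)-t\big)_+\,\nu(dj,dz)=0.$$
Give measures the weak topology. The integral is jointly continuous in $(y,\nu)$, so $\Omega$ is compact and metrizable. Let $F_\omega$ be the law of $y_J$ when $(J,Z)\sim\nu$. The map $\omega\mapsto F_\omega$ is continuous.

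We claim that for every continuous function $\psi$ and every $\kappa>0$, some $\omega\in\Omega$ satisfies
$$\int\psi\,dF_\omega\le\int\psi\,dF+\kappa.\tag{2}$$
Start with $S_1=\mathcal X$. While $S_j$ is nonempty, choose $y_j\in S_j$ with $\psi(y_j)\le\inf_{S_j}\psi+\kappa$, and put
$$C_j=\{z\in S_j:d(z,y_j)\le t\},\qquad S_{j+1}=S_j\setminus C_j.$$
The chosen points form a separated set, so the procedure stops after at most $\alpha$ steps. The Borel sets $C_j$ then partition $\mathcal X$.

Complete the list $y$ arbitrarily. Let $\nu$ be the law of $(J,Z)$, where $Z\sim F$ and $J$ is the index of the set containing $Z$. Then $(y,\nu)\in\Omega$. Since $Z\in S_J$, we have $\psi(y_J)\le\psi(Z)+\kappa$, which gives (2).

Now consider all mixtures $\int F_\omega\,\Pi(d\omega)$, where $\Pi$ is a probability measure on $\Omega$. They form a nonempty, convex, weakly compact set. If $F$ were outside it, the Hahn–Banach theorem would give a continuous $\psi$ with $\inf_\omega\int\psi\,dF_\omega>\int\psi\,dF$. This contradicts (2). Hence $F=\int F_\omega\,\Pi(d\omega)$ for some $\Pi$.

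Draw $\omega=(y,\nu)$ from $\Pi$, and then draw $(J,Z)$ from $\nu$. Given any $\omega$, the law of $Z$ is $F$, so $Z$ is independent of $\omega$. The two remaining properties hold by construction. ∎

#### Proof of Lemma 3

**Part 1: A scalar inequality.** For $f\ge0$, put
$$\phi(f)=\frac{(k-1)f(2-kf)}{1+\theta f}.$$
The number $f_k$ solves $k\theta f_k^2+2kf_k-2=0$. It follows that
$$kf_k^2(1+\theta f)-f(2-kf)=k(f-f_k)^2.$$
Hence $\phi(f)\le\Psi(k,\varepsilon)$, with equality at $f=f_k$.

**Part 2: Admissibility.** Row $i$ of (1) sums to $\sum_ja_j+\theta a_i+u_i=\sum_ja_j+\theta\tau=1$. Also,
$$\sum_i\pi_iL^\pi_{ij}=a_j(1+\theta\pi_j)+Vs_j=\pi_j.$$
If $s_j=0$, column $j$ has diagonal entry $\lambda a_j$, and its other entries equal $a_j$. If $s_j>0$, then $a_j=\tau$ and $u_j=0$. The diagonal entry is again $\lambda a_j$, and the other entries lie between $\tau$ and $\tau+\theta\tau=\lambda a_j$. So $L^\pi$ is admissible, and $L^\pi_{jj}=\lambda a_j$ for all $j$.

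**Part 3: The upper bound.** Relabel so that $a_k=\tau$. Note that $\theta\tau<1$, and define on $[0,\tau]$
$$g(a)=\frac{a(\tau-a)}{1-\theta a}.$$
With $w=1-\theta a$ and $w_0=1-\theta\tau>0$, we have $\theta^2g=1+w_0-w-w_0/w$. Thus $g$ is concave.

For each $j$, either $a_j=\tau$ or $\pi_j=a_j/(1-\theta a_j)$. In both cases $\pi_j(\tau-a_j)=g(a_j)$. The error of $L^\pi$ is therefore
$$1-\lambda\sum_j\pi_ja_j=1-\lambda\tau+\lambda\sum_{j<k}g(a_j).$$

By the equation for $\tau$, the mean of $a_1,\dots,a_{k-1}$ is $a=(1-\lambda\tau)/(k-1)$. Put $f=a/(1-\theta a)$, so that $a=f/(1+\theta f)$. Since $\lambda(\tau-a)=1-\theta a-ka$, we get $\lambda g(a)=a-kfa$. By Jensen's inequality, the error is at most
$$(k-1)\{a+\lambda g(a)\}=(k-1)a(2-kf)=\phi(f)\le\Psi(k,\varepsilon).$$

**Part 4: The lower bound.** Let $f=f_k$ and $a=f/(1+\theta f)$. Since $k\le\sqrt{k^2+2k\theta}\le k+\theta$, we have $1/(k+\theta)\le f\le1/k$. In particular $\pi_k>0$, and
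$$\lambda f-\pi_k=(k+\theta)f-1\ge0.$$

Let $L$ be admissible. For $j<k$,
$$f=\sum_i\pi_iL_{ij}\ge L_{jj}\Big(f+\frac{1-f}{\lambda}\Big),$$
so $L_{jj}\le\lambda a$. This bound on a diagonal entry appears in Zamanlooy et al. (2025). Moreover, $L_{kk}=1-\sum_{j<k}L_{kj}\le1-\lambda^{-1}\sum_{j<k}L_{jj}$. Together these give
$$\sum_j\pi_jL_{jj}\le\pi_k+\Big(f-\frac{\pi_k}{\lambda}\Big)\sum_{j<k}L_{jj}\le1-(k-1)f+(k-1)a\{(k+\theta)f-1\}.$$
Because $f-\theta fa=a$, the right side equals $1-(k-1)a(2-kf)=1-\Psi(k,\varepsilon)$. ∎

#### Proof of Theorem 1

In Step 2 of Algorithm 1, use a Borel version of the conditional law that is a probability vector for every $(\omega,z)$.

Given $\omega$, the law of $\tilde J$ is a mixture of the rows of $L^\pi$, whatever the input. Any two such mixtures are within a factor $\lambda$ in each coordinate. Since $\omega$ is drawn without using $z$, the algorithm is an $\varepsilon$-private kernel.

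Now let $Z\sim F$. Given $\omega$, the index $J$ has law $\pi$, and hence so does $\tilde J$. Thus $y_{\tilde J}$ has the same law as $y_J$, which is $F$. Up to a null event, a miss requires $\tilde J\ne J$. By Lemma 3(i), this has conditional probability at most $\Psi(\alpha,\varepsilon)$ given $\omega$. Independent runs give an i.i.d. sample, and they are private by Lemma 1.

For the lower bound, place the vector of Lemma 3(ii), with $k=\alpha$, on a largest separated set $C$. By Lemma 1, it suffices to consider an invariant $\varepsilon$-private kernel. Each point of $C$ has positive mass, so invariance forces the kernel to map $C$ into $C$. Its restriction to $C$ is an admissible matrix. Since $C$ is separated, the miss rate equals the error of this matrix, which is at least $\Psi(\alpha,\varepsilon)$. ∎

#### Proof of Corollaries 1 and 2

The function $\Psi(\alpha,\cdot)$ decreases from $1-1/\alpha\ge1/2$ to zero. Solving $\Psi=\eta$ gives the formula for $\varepsilon^*$.

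The denominator of $\Psi$ lies between $2(\alpha+\theta)$ and $4(\alpha+\theta)$. Hence
$$\frac{\alpha-1}{\lambda+\alpha-1}\le\Psi(\alpha,\varepsilon)\le\frac{2(\alpha-1)}{\lambda+\alpha-1}.$$
For $\alpha\ge2$ and $\eta\le1/4$, this yields $3\alpha/(8\eta)\le e^{\varepsilon^*}\le2\alpha/\eta$. Since $\log(8/3)<1$, Corollary 1 follows.

In the Hamming space, $\alpha=A_q(p,t+1)$. The standard estimate of the volume of a ball gives $p^{-1}\log\gamma\to R_q^{\rm GV}(\rho)>0$. By Proposition 1, $e^{\varepsilon_p^0}=(\gamma-1)(1/\eta-1)$ for large $p$. These facts give the expansions and the limits in Corollary 2. The final equivalence follows because $\alpha\ge\gamma$. ∎

#### Proof of Lemma 4

Fix a value of the hold-out sample, and let $C$ be the finite set of its entries. Take $F$ uniform on $C$. With positive probability, the hold-out sample takes this value and all $n$ other records equal a given point of $C$. Invariance forces $P(\tilde Z_i\notin C)=0$ at this input. Applying Definition 1 at most $n$ times shows that the probability is zero for all values of the $n$ records. ∎

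#### Proof of Theorem 2

**Part 1: Lower bounds.** Averaging over the hold-out sample turns an exactly invariant private mechanism into an $F$-invariant private mechanism. Theorem 1 then gives $\mathcal E_m\ge\Psi(\alpha,\varepsilon)$.

Next, give mass $f=1/\max(\alpha,N)$ to $\alpha-1$ points of a largest separated set, and the remaining mass to its last point. By Lemma 4, a record that is absent from the hold-out sample is missed. The miss rate is therefore at least $(\alpha-1)f(1-f)^m\ge(\alpha-1)f/e$.

**Part 2: Capacities.** Assume from now on that $N\ge\alpha$. If $m<3$ or $\lambda<12$, the upper bound exceeds one, and it suffices to release the first hold-out record. So let $m\ge3$ and $\mu=\lambda/3\ge4$.

Fix a list $\mathbf s=(s_1,\dots,s_N)\in\mathcal X^N$. Write $i\sim j$ if $d(s_i,s_j)\le t$. Everything below depends on $\mathbf s$ only through this finite labelled graph, so all choices are measurable. Call a quantity *$i$-free* if it does not depend on $s_i$.

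For a nonempty set $T\subseteq\{1,\dots,N\}$, give distinct indices distance one if they are adjacent and distance two otherwise. At tolerance one, this metric space has packing number at most $\alpha$. Apply Lemma 2 to the uniform distribution on $T$, fixing one solution for each labelled graph on $T$. Let
$$P^T_{ij}=P(y_J=j\mid Z=i),\qquad b_j^T=P(j\text{ is a codeword}).$$
The matrix $P^T$ is doubly stochastic and vanishes unless $i\sim j$. Because the codebook is independent of $Z$,
$$P^T_{ij}\le b_j^T\le1,\qquad\sum_jb_j^T\le\alpha.$$
Put $b_j^T=0$ for $j\notin T$.

Now let $T$ be a uniformly random subset of $\{1,\dots,N\}$, and define
$$c_{ij}=4E\big[b_j^T\mathbf 1\{i\notin T\}\big],\qquad c_j=4E\,b_j^T.$$
Then $c_{ij}$ is $i$-free, and
$$c_{ii}=0,\qquad c_{ij}\le c_j,\qquad\sum_jc_{ij}\le2\alpha,\qquad\sum_jc_j\le4\alpha.$$

**Part 3: An almost complete flow.** Let $Q$ have the largest total among nonnegative matrices with row and column sums at most one and $Q_{ij}\le c_{ij}\mathbf 1\{i\sim j\}$. By the max-flow min-cut theorem,
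$$N-\sum_{i,j}Q_{ij}=\max_{A,B}\Big\{|A|+|B|-N-\sum_{i\in A,\ j\in B,\ i\sim j}c_{ij}\Big\},\tag{3}$$
where $A$ and $B$ range over subsets of $\{1,\dots,N\}$.

Fix $A$ and $B$, and put $A_j=\{i\in A:i\sim j\}$. The sum in braces equals $4E\sum_{j\in B}b_j^T|A_j\setminus T|$. Double stochasticity gives
$$|A\cap T|+|B\cap T|-|T|\ \le\sum_{i\in A\cap T,\ j\in B\cap T}P^T_{ij}\ \le\ \sum_{j\in B}b_j^T|A_j\cap T|.$$
The left side has mean $(|A|+|B|-N)/2$. The expression in braces in (3) is therefore at most
$$2E\sum_{j\in B}b_j^T\xi_j,\qquad\text{where }\xi_j=|A_j\cap T|-2|A_j\setminus T|.$$

Let $\sigma=\log(3/2)>2/5$. Then $Ee^{\sigma\xi_j}=(35/36)^{|A_j|}\le1$, so $E(\xi_j-x_0)_+\le e^{-\sigma x_0}/\sigma$ for all $x_0\ge0$. Take $x_0=\sigma^{-1}\log(N/\alpha)$. Since $b_j^T\xi_j\le b_j^Tx_0+(\xi_j-x_0)_+$, we obtain
$$E\sum_{j\in B}b_j^T\xi_j\le\alpha x_0+\frac{Ne^{-\sigma x_0}}{\sigma}=\frac\alpha\sigma\log\frac{eN}{\alpha}.$$
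Consequently $\sum_{i,j}Q_{ij}\ge N-\Delta$, where $\Delta=5\alpha\log(eN/\alpha)$.

**Part 4: A floor for privacy.** Put $a_{ii}=0$, and for $i\ne j$ put
$$a_{ij}=\min\Big\{\frac{c_{ij}+3/m}{\mu-1},\frac1m\Big\}.$$
This quantity is $i$-free. Each row of $(a_{ij})$ sums to at most $\beta$, and column $j$ sums to at most $\beta_j$, where
$$\beta=\min\Big\{1,\frac{2\alpha+3}{\mu-1}\Big\},\qquad\beta_j=\min\Big\{1,\frac{mc_j+3}{\mu-1}\Big\}.$$
Let $Q'_{ij}=(1-\beta)(1-\beta_j)Q_{ij}$ and $W_{ij}=a_{ij}+Q'_{ij}$. Then $W$ has zero diagonal, and its row and column sums are at most one.

For $i\ne j$, we claim that
$$W_{ij}+3/m\le\mu a_{ij}.\tag{4}$$
If the first term attains the minimum defining $a_{ij}$, this follows from $Q'_{ij}\le c_{ij}$. Otherwise $\beta_j=1$, so $Q'_{ij}=0$ and $a_{ij}=1/m$, and it follows from $\mu\ge4$.

We also have $\sum_j\beta_j\le N(4\alpha+3)/(\mu-1)$. Hence
$$\sum_{i,j}Q'_{ij}\ge N-\Delta-N\beta-\sum_j\beta_j\ge N(1-x),\qquad\text{where }x=\frac\Delta N+\frac{6(\alpha+1)}{\mu-1}.\tag{5}$$

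**Part 5: Completion.** Let $r_i$ and $r_i'$ be one minus the $i$th row sum and column sum of $W$, respectively. They lie in $[0,1]$. By (5), their common total $D=\sum_ir_i=\sum_ir_i'$ is at most $N\min(1,x)$. Put
$$u_i=\frac{mr_i+r_i'}{m^2-1},\qquad u_i'=\frac{mr_i'+r_i}{m^2-1},\qquad\kappa=1+\frac D{m-1}.$$
Then $mu_i-u_i'=r_i$, $mu_i'-u_i=r_i'$, and $\sum_iu_i=\sum_iu_i'=\kappa-1$. It follows that the matrix with entries
$$M_{ii}=0,\qquad M_{ij}=\frac{W_{ij}+u_i+u_j'}{\kappa}\quad(i\ne j)$$
is doubly stochastic.

Since $m\ge3$, we have $0\le u_i+u_j'\le2/(m-1)\le3/m$ and $1\le\kappa\le\min(3,1+2x)$. By (4),
$$\frac{a_{ij}}3\le M_{ij}\le\lambda\,\frac{a_{ij}}3.\tag{6}$$
The matrix $Q'$ is supported on adjacent pairs. If $x\le1$, then (5) gives
$$\frac1N\sum_{i\sim j}M_{ij}\ge\frac{1-x}{1+2x}\ge1-3x.\tag{7}$$
If $x>1$, the lower bound $1-3x$ is trivial.

**Part 6: The mechanism.** Given a record $z$, draw $I$ uniformly from $\{1,\dots,N\}$. Insert $z$ at position $I$ of the hold-out list to form $\mathbf s$. Draw $J$ from row $I$ of $M$, and release $s_J$.

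Given $I$ and the hold-out sample, the output is a hold-out record determined by $J$. The bounds in (6) on row $I$ do not depend on $z$. So this kernel is $\varepsilon$-private for every hold-out sample, and independent runs on the $n$ records are $\varepsilon$-differentially private.

Under any $F$, the list $\mathbf s$ is i.i.d. from $F$ and independent of $I$. Since $M$ is doubly stochastic, $J$ is uniform given $\mathbf s$. Hence $s_J\sim F$.

Finally, by (7) the miss rate is at most $3x$. Using $\mu-1\ge\lambda/4$ and $\alpha+1\le3\alpha/2$, we get
$$3x\le15\,\frac\alpha N\log\frac{eN}\alpha+108\,\alpha e^{-\varepsilon}.\qquad∎$$
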